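# A Short Proof that Directional p-Median in Two Dimensions is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-dimensional directional $p$-median problem asks for $p$ supply points that serve $n$ demand points at minimum total rectilinear distance, where a supply point may serve only points that it equals or exceeds in both coordinates. Jackson and Stallmann showed that the decision version is NP-complete when $p$ is part of the input. We give a short proof of their theorem by reduction from planar vertex cover. The demand points are evenly spaced along the segments of a visibility drawing of the graph, turned through 45 degrees. One inequality accounts for all costs, and no corners, clause configurations or length adjustments are needed.

## 1 Introduction

In the continuous $p$-median problem we place $p$ supply points anywhere in space, and each of $n$ given demand points pays its distance to the nearest one. Megiddo and Supowit [7] proved that minimizing the total is NP-hard in the plane, for both Euclidean and rectilinear distance.

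The *$c$-directional* rectilinear problem in $d$ dimensions requires a supply point to be at least as large, in each of the first $c$ coordinates, as every point it serves. It models a provider who offers only $p$ levels of service and must round each request upward. On a line, both the ordinary problem [4] and the directional one [5] take polynomial time. Jackson and Stallmann [6] proved NP-completeness for $c=d=2$, and hence for $2\le c\le d$.

Their proof, the only earlier one we know, starts from an orthogonal drawing of a planar 3-SAT instance. It uses circuits with four kinds of corner, a lemma balancing the corners, kinks that correct lengths modulo 9, seven clause configurations, and a marginal-cost analysis of seven types of supply point. The proof below defines its demand points by two formulas and needs two short lemmas. It quotes two classical facts about planar graphs, which take the places of planar 3-SAT and orthogonal drawing. Neither concerns distances or clustering.

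Several ideas are borrowed. Rows of points with two competing groupings, and the comparison of a cluster's cost with its size, appear in [7] and [6]. Feder and Greene [2] reduced planar vertex cover to min-max clustering by replacing edges with paths of suitable parity. The closest layout is that of Chan, van Dijk, Fleszar, Spoerhase and Wolff [1], who reduce planar vertex cover to a rectangle-stabbing problem through a visibility drawing. What we add is the choice of lattice and cost bound, under which a plain T-junction of the drawing does the work of a gadget.

Section 2 states the theorem and the quoted facts. Sections 3 and 4 describe the lattice and the demand points. Section 5 sketches the argument, and Section 6 completes it.

## 2 Directional p-median in two dimensions

The directional distance from $q=(x,y)$ to $s=(z,t)$ is

$$\delta(q,s)=\begin{cases}(z-x)+(t-y)&\text{if } z\ge x\text{ and }t\ge y,\\ \infty&\text{otherwise.}\end{cases}$$

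**Problem (DPM2).** *The input is a set $X$ of $n$ rational points in the plane, a positive integer $p$ and a rational bound $B$. Decide whether some set $S$ of $p$ points in the plane satisfies*

$$\sum_{q\in X}\min_{s\in S}\delta(q,s)\le B.$$

**Theorem.** *DPM2 is NP-complete, even when the demand points have integer coordinates of magnitude $O(n)$ and $B=2(n-p)$. Consequently, the $c$-directional rectilinear problem in $d$ dimensions is NP-complete whenever $2\le c\le d$.*

A *cluster* is a nonempty set $C$ of demand points. Its best supply point is its coordinatewise maximum $s$, and its *cost* is $\sum_{q\in C}\delta(q,s)$. Unused supply points do no harm, so the answer to DPM2 is yes exactly when $X$ has a partition into at most $p$ clusters of total cost at most $B$. Such a partition is a certificate, so DPM2 is in NP.

For hardness we use the following facts. Graphs are simple.

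**Fact A** (Garey, Johnson and Stockmeyer [3]). *Given a planar graph $G=(V,E)$ and an integer $0\le k\le |V|$, it is NP-complete to decide whether some set of at most $k$ vertices meets every edge.*

**Fact B** (Rosenstiehl and Tarjan [8]; Tamassia and Tollis [9]). *For a planar graph $G=(V,E)$, one can compute in polynomial time a vertical segment $\{i_v\}\times[a_v,b_v]$ for each vertex $v$, and a horizontal segment $[i_u,i_v]\times\{j_e\}$ for each edge $e=uv$ (named so that $i_u<i_v$), such that:*

1. *all coordinates are integers of magnitude $O(|V|)$;*
2. *vertex segments are pairwise disjoint, and edge segments have pairwise disjoint interiors;*
3. *the segment of $uv$ meets the segments of $u$ and $v$ and of no other vertex.*

This is the usual *visibility drawing* with the axes exchanged. A vertex segment may be a single point. The construction is often stated for 2-connected graphs. For other graphs, add edges first and erase their segments afterwards.

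Table 1 shows how the drawing will be used.

**Table 1:** The reduction from planar vertex cover.

| Vertex cover | DPM2 |
|---|---|
| vertex $v$ | a *bar* $P_v$ with an even number of points |
| edge $e$ | a *chain* $Q_e$ with an odd number of points |
| $v$ is in the cover | $P_v$ uses one extra cluster |
| $v$ covers $e$ | an end of $Q_e$ joins a cluster of $P_v$ |

## 3 Construction of the lattice and its clusters

All demand points will lie in the lattice $\Lambda$ of integer points with even coordinate sum. We write its points as

$$\langle i,j\rangle=(j+i,\;j-i),\qquad i,j\in\mathbb Z,$$

and call $i$ the *column* and $j$ the *row*. The words "top", "lower" and "below" refer to rows. A cluster is *tight* if it is either

- **(a)** a pair $\{\langle i,j\rangle,\langle i+1,j\rangle\}$, or
- **(b)** a top point $\langle i,j\rangle$ together with any subset, possibly empty, of $\{\langle i-1,j-1\rangle,\langle i,j-1\rangle,\langle i+1,j-1\rangle\}$.

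**Lemma 1.** *Every cluster $C\subset\Lambda$ costs at least $2|C|-2$, with equality exactly when $C$ is tight.*

**Proof.** The coordinatewise maximum $s$ of $C$ is an integer point, and

$$\operatorname{cost}(C)-2|C|=\sum_{q\in C}\bigl(\delta(q,s)-2\bigr).$$

If $s\notin\Lambda$, all the distances are odd. The points $s-(1,0)$ and $s-(0,1)$ contribute $-1$ each if present, and any other point contributes a positive amount. The sum is therefore at least $-2$, with equality exactly when $C$ consists of these two points. This is shape (a).

If $s\in\Lambda$, all the distances are even. The point $s$ contributes $-2$ if present. The points $s-(2,0)$, $s-(1,1)$ and $s-(0,2)$ contribute $0$, and any other point contributes a positive amount. Again the sum is at least $-2$, with equality exactly for shape (b). □

By Lemma 1, a partition of $n$ lattice points into $p'\le p$ clusters costs at least $2(n-p')\ge 2(n-p)$. Hence:

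> **(∗)** If $X\subset\Lambda$ and $B=2(n-p)$, the answer to DPM2 is yes if and only if $X$ can be partitioned into exactly $p$ tight clusters.

## 4 Alignment of edge chains with vertex bars

Take the drawing of Fact B. For each vertex $v$ and each edge $e=uv$, define

$$P_v=\{\langle 6i_v,\,j\rangle:\ 6a_v-1\le j\le 6b_v+2\},$$

$$Q_e=\{\langle i,\,6j_e\rangle:\ 6i_u<i<6i_v\}.$$

Let $X$ be the union of all these bars and chains.

A bar has an even number of points, and its lowest point is in an odd row. A chain has an odd number of points, at least five, and lies in an even row. The *ends* of $Q_e$ are its points in columns $6i_u+1$ and $6i_v-1$. We say that they are *attached* to $P_u$ and $P_v$, respectively. Figure 1 shows an example.

```
row  2    A                       G
row  1    B                       G
row  0    B   B   D   D   E   E   F
row -1    C                       F

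column    0   1   2   3   4   5   6
```

**Figure 1:** Two bars and a chain, representing a single edge. Equal letters mark a tight cluster. The left bar uses an extra cluster and takes in one end of the chain.

**Lemma 2.** *The bars and chains are pairwise disjoint. Every tight cluster in $X$ consists of either*

1. *at most two points of one chain, or*
2. *one point or two consecutive points of one bar, possibly with chain ends attached to that bar.*

*If it contains two bar points and a chain end, then the lower bar point is in an even row.*

**Proof.** Call two points *near* if their rows differ by at most 1 and their columns differ by at most 1.

Two different bars are at least 6 columns apart or, within one column, at least 3 rows apart. Two different chains are at least 6 rows apart or, within one row, at least 2 columns apart. Now suppose a point of $Q_e$, where $e=uv$, is near a point of $P_w$. Then

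$$6i_u\le 6i_w\le 6i_v\qquad\text{and}\qquad 6a_w-2\le 6j_e\le 6b_w+3.$$

By integrality $a_w\le j_e\le b_w$, so the segments of $e$ and $w$ meet. Thus $w\in\{u,v\}$, and the chain point is the end attached to $P_w$. That end is not in the column of $P_w$, so disjointness follows.

The points of a tight pair are near each other, which settles clusters with at most two points. A larger tight cluster has shape (b), and its top point is near at least two points of $X$ in the row below. A chain point is near at most one such point, so the top point lies on a bar. Each remaining point is then the next point down that bar or an attached chain end. At least one is a chain end, so their common row is even. □

## 5 Sketch of proof

We allow enough clusters to pair up every bar and all but one point of every chain, and then $k$ more. The leftover point of a chain can join a pair on a neighboring bar, provided the lower point of that pair is in an even row. But when a bar is split entirely into pairs, every lower point is in an odd row. One extra cluster shifts all the pairs of the bar by one step, after which it can take in every attached chain end. The shifted bars thus play the part of a vertex cover.

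## 6 Proof details

Let $(G,k)$ be an instance of the problem in Fact A, with $V\neq\emptyset$. Construct $X$ as in Section 4, let $n=|X|$, and set

$$p_0=\sum_{v\in V}\frac{|P_v|}{2}+\sum_{e\in E}\frac{|Q_e|-1}{2},\qquad p=p_0+k,\qquad B=2(n-p).$$

This takes polynomial time. The coordinates are integers of magnitude $O(|V|)$, and $|V|\le n$. By (∗), it remains to show that $G$ has a vertex cover of size at most $k$ if and only if $X$ has a partition into $p$ tight clusters.

**From a cover to a partition.** Enlarge the cover to a set $U$ of exactly $k$ vertices.

1. For $v\notin U$, split $P_v$ into consecutive pairs.
2. For $v\in U$, make the lowest and highest points of $P_v$ singletons and split the rest into consecutive pairs. This uses $|P_v|/2+1$ clusters. The pairs occupy rows $\{j,j+1\}$ for all even $j$ with $6a_v\le j\le 6b_v$.
3. For each edge $e$, choose an endpoint $v\in U$. Add the end of $Q_e$ attached to $P_v$ to the pair of $P_v$ in rows $\{6j_e,6j_e+1\}$. Split the rest of $Q_e$ into $(|Q_e|-1)/2$ consecutive pairs.

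The pairs within chains have shape (a). All other clusters have shape (b), including any pair that receives a chain end from each side. There are $p_0+k$ clusters in all.

**From a partition to a cover.** Suppose $X$ is partitioned into $p$ tight clusters. Say that a bar *owns* the clusters that meet it, and that a chain owns the clusters contained in it. By Lemma 2, each cluster has exactly one owner and contains at most two of its owner's points.

A bar $P_v$ therefore owns at least $|P_v|/2$ clusters. Let $U$ be the set of vertices whose bars own more. If $v\notin U$, the clusters split $P_v$ entirely into consecutive pairs. The lowest row of $P_v$ is odd, so each of these pairs has its lower point in an odd row. By Lemma 2, no cluster owned by this bar contains a chain point.

A chain $Q_e$ can lose only its two ends to clusters owned by bars. It therefore owns at least

$$\left\lceil\frac{|Q_e|-2}{2}\right\rceil=\frac{|Q_e|-1}{2}$$

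clusters. Let $F$ be the set of edges with no endpoint in $U$. If $e\in F$, then $Q_e$ loses neither end, so it owns at least $\lceil |Q_e|/2\rceil=(|Q_e|-1)/2+1$ clusters.

Summing over all owners gives

$$p_0+k=p\ \ge\ p_0+|U|+|F|.$$

Thus $U$, together with one endpoint of each edge of $F$, is a vertex cover of size at most $k$. This proves that DPM2 is NP-complete.

**Higher dimensions.** For $2\le c\le d$, append $d-2$ zero coordinates to each demand point. A solution in the plane lifts at the same cost, and projecting any solution onto the first two coordinates does not increase its cost. The problem is therefore NP-hard. It is in NP because a partition is again a certificate: a best supply point for a cluster takes the maximum in each directional coordinate and a median in each other coordinate. □

## 7 Conclusions and Future Work

We have reproved the theorem of Jackson and Stallmann using distinct, unweighted demand points and unrestricted supply points. All numbers in the reduction are $O(n)$, so it gives NP-completeness in the strong sense.

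Lemma 1 depends on the rectilinear distance and on having two directional coordinates. It would be interesting to find equally short arguments for directional Euclidean distance and for the case $c=1$, $d=2$. Since $p$ is proportional to $n$ in our instances, the proof does not address the question of fixed-parameter tractability raised in [6].
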